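# SHARP ITERATION BOUNDS FOR COLUMN-AND-CONSTRAINT GENERATION UNDER A DIRECTIONAL HÖLDER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column-and-constraint generation is known to stop after $O(\varepsilon^{-n/\alpha})$ iterations if the uncertainty has dimension $n$ and the separation value function is $\alpha$-Hölder continuous. We refine this bound using the *order* $K\le n+1$ of that function, i.e., the number of linear forms that control its decrease up to a quadratic remainder. If worst-case scenarios are rounded before they are added, $n$ can be replaced by $(n+K-1)/2$ for convex or semialgebraic uncertainty sets. If there is no quadratic remainder, it can be replaced by $K-1$ for polytopes and, when $K\le n$, by $(n+K-2)/2$ for convex sets. No rule for choosing scenarios has smaller worst-case exponents. Without rounding, the exponent for $\alpha=1$ is at least $n-(n-K+1)/2^K$. For minima of two uniformly Lipschitz and semiconvex functions on a convex set, we show that this value, $(3n+1)/4$, is exact.

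## 1. INTRODUCTION

In two-stage robust optimization, a decision $x$ is fixed first, a scenario $u$ is then observed, and a recourse decision $y$ is taken last. The problem reads

$$\inf_{x\in X}\ \sup_{u\in U}\ Q(x,u),\qquad Q(x,u):=\inf_{y\in Y(x,u)}f(x,y,u), \tag{1}$$

with $U\subseteq\mathbb R^n$ and $Y(x,u)\subseteq\bar Y$. The column-and-constraint generation (CCG) algorithm of Zeng and Zhao (2013) solves (1) over finitely many scenarios, looks for the scenario that is worst for the resulting decision, adds it, and repeats. It is closely related to the discretization method of Blankenship and Falk (1976).

Lefebvre (2026) analyzes CCG for a general *separation value function* $\Phi$ and proves finite termination for every tolerance $\varepsilon>0$. The quantitative form of that result, Theorem 3 there, gives $O(\varepsilon^{-n/\alpha})$ iterations when $\Phi$ is $\alpha$-Hölder continuous in $u$. Its proof extends a packing argument of Mutapcic and Boyd (2009).

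Smaller exponents are familiar when a single smooth or convex function is maximized. Suitable grids of mesh $h$ give errors of order $h^2$ in smooth semi-infinite programming (Still 2001). Convex bodies are approximated by polytopes with $O(\varepsilon^{-(n-1)/2})$ facets or vertices (Dudley 1974; Bronshtein and Ivanov 1975), also by adaptive schemes (Kamenev 1999). These arguments do not cover discrete or nonconvex recourse, where minimizing over $y$ creates concave kinks. For such problems, we know of no general bound in terms of $n$ that improves on the packing bound.

We measure the kinks by an integer $K$, the order of $\Phi$. Every Hölder continuous function has order $n+1$. Smaller orders arise from few recourse alternatives, few binary recourse variables, or few uncertain constraints. Our contributions are as follows.

- (i) We show that rounding each worst-case scenario to a $(K-1)$-dimensional subset of $U$ gives $O(\varepsilon^{-\gamma/\alpha})$ iterations, with the stopping test unchanged. Here, $\gamma=(n+K-1)/2$ if $U$ is convex or semialgebraic, and $\gamma$ is smaller in two further cases (Theorem 1). The case $K=n+1$ is the bound of Lefebvre (2026), up to its constant.
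- (ii) We prove that these exponents are optimal among all rules for choosing scenarios (Theorem 2). In particular, the exponent $n/\alpha$ cannot be lowered without a structural assumption.
- (iii) We show that the classical rule, which adds the worst scenario itself, is polynomially worse when $\alpha=1$ and $2\le K\le n$ (Theorem 3). For convex $U$ and $K\le2$, we determine its exponent under a signed version of our assumption (Theorem 4).
- (iv) We bound the order for several classes of mixed-integer, nonconvex, and bilevel recourse (Section 6).

All bounds concern the number of iterations in fixed dimension, not the cost of the subproblems.

## 2. PRELIMINARIES

We write $z=(x_0,x)\in\mathbb R\times X$ and $[s]^+=\max\{s,0\}$. Norms are Euclidean unless indicated otherwise, and $\mathbb B$ is the closed unit ball. The letters $c$ and $C$ denote positive constants that may change from line to line.

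**Standing Assumption.** *The sets $X$, $U$, and $\bar Y$ are non-empty and compact. Every master problem below is infeasible or has a solution. The function $\Phi:\mathbb R\times X\times U\to\mathbb R$ satisfies $\Phi(z,u)\le0$ whenever $Q(x,u)\le x_0$.*

Sufficient conditions for solvability of the master problems are given by Lefebvre (2026, Proposition 3). If $Q$ is finite, the *canonical* choice is $\Phi(z,u)=Q(x,u)-x_0$.

**Algorithm 1 (CCG).** Given a non-empty finite set $U^1\subseteq U$ and $\varepsilon\ge0$, do the following for $t=1,2,\dots$

1. Solve the master problem $\min_{x\in X}\max_{u\in U^t}Q(x,u)$. If it is infeasible, report that (1) is infeasible and stop. Otherwise, let $z^t=(x_0^t,x^t)$ consist of its value and a solution.
2. Compute $v^t=\max_{u\in U}\Phi(z^t,u)$ and a maximizer $u^t$. If $v^t\le\varepsilon$, return $z^t$.
3. Choose $\hat u^t\in U$ and set $U^{t+1}=U^t\cup\{\hat u^t\}$.

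The *classical rule* is $\hat u^t=u^t$. Under any rule, the standing assumption gives

$$\Phi(z^j,\hat u^i)\le0\quad\text{for all } i<j. \tag{2}$$

Our rounding step rests on a standard fact about extreme points; see Dubins (1962).

**Lemma 1.** *Let $P$ be a polytope, let $\bar u\in P$, and let $a_1,\dots,a_K$ be vectors. Then some face of $P$ of dimension at most $K-1$ contains a point $\hat u$ with $\langle a_k,\bar u-\hat u\rangle\le0$ for all $k$.*

*Proof.* Let $\hat u$ be a vertex of $P'=\{u\in P:\langle a_k,u-\bar u\rangle=0,\ k<K\}$ that maximizes $\langle a_K,\cdot\rangle$. Since $\bar u\in P'$, the inequalities hold. If the smallest face of $P$ containing $\hat u$ had dimension at least $K$, then $\hat u$ would be the midpoint of a nontrivial segment in $P'$. □

We also use the parametrization theorem of Yomdin and Gromov; see Burguet (2008).

**Lemma 2.** *A compact semialgebraic set $U\subseteq\mathbb R^n$ is the union of the images of finitely many $C^2$ maps $(0,1)^d\to U$, with $0\le d\le n$, whose derivatives of order at most two are bounded.*

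These maps extend to maps $[0,1]^d\to U$ with Lipschitz continuous derivatives.

## 3. SKELETONS OF THE UNCERTAINTY SET

In this section, we construct the sets to which scenarios are rounded. Fix $K\in\{1,\dots,n+1\}$ and $\mu\ge0$. For $a=(a_1,\dots,a_K)\in\mathbb B^K$, let

$$\ell_a(\bar u,u):=\Big[\max_{k\le K}\,\langle a_k,\bar u-u\rangle\Big]^++\mu\|\bar u-u\|^2 .$$

**Definition 1.** *A compact set $\Sigma\subseteq U$ is an $\eta$-skeleton if, for all $\bar u\in U$ and $a\in\mathbb B^K$, there is $\hat u\in\Sigma$ with $\ell_a(\bar u,\hat u)\le\eta$.*

We consider three cases, each with its own exponent $\gamma$.

**A3.1.** *One of the following cases holds.*

| Case | Conditions | $\gamma$ |
|---|---|---|
| i | $U$ is a polytope and $\mu=0$ | $K-1$ |
| ii | $U$ is convex, $\mu=0$, and $K\le n$ | $(n+K-2)/2$ |
| iii | $U$ is convex, or $U$ is semialgebraic, or $K=n+1$ | $(n+K-1)/2$ |

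No smoothness of the boundary of $U$ is assumed. To handle this, we project a grid onto $U$, as Dudley (1974) and Bronshtein and Ivanov (1975) do. Since we need to count faces and not only vertices, we also interpolate the projection.

**Lemma 3.** *Let $U$ be convex and let $0<h\le1/2$. There are two families of polytopes in $U$, each member having at most $2n$ vertices and diameter $O(h)$, with the following properties.*

- *i. The first has $O(h^{1-n})$ members, and every point of $\partial U$ is within $O(h^2)$ of one of them.*
- *ii. The second has $O(h^{-n})$ members, and every point of $U$ is within $O(h^2)$ of one of them.*

*The constants depend only on $U$.*

*Proof.* Suppose first that $U$ has interior points. After translating and scaling, $\mathbb B\subseteq U$. Let $\pi$ be the projection onto $U$, and let $D$ be a cube containing $U+\mathbb B$. Triangulate $\partial D$ into $O(h^{1-n})$ simplices of diameter at most $h$. Let $\hat\pi:\partial D\to U$ agree with $\pi$ at the vertices and be affine on each simplex. The images of the simplices form the first family. Their diameters are at most $h$, since $\pi$ is nonexpansive.

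Let $w$ lie in a simplex with vertices $w_i$. Put $u=\pi(w)$, $\nu=w-u$, $u_i=\pi(w_i)$, and $\nu_i=w_i-u_i$. Since $\langle\nu_i,u-u_i\rangle\le0$,

$$\langle\nu,u-u_i\rangle\le\langle\nu-\nu_i,u-u_i\rangle\le\langle w-w_i,u-u_i\rangle\le h^2 .$$

Moreover, $\langle\nu,u\rangle=\max_U\langle\nu,\cdot\rangle\ge\|\nu\|\ge1$. Taking a convex combination over $i$ yields

$$\langle\nu,\hat\pi(w)\rangle\ge(1-h^2)\max_U\langle\nu,\cdot\rangle>0. \tag{3}$$

Also $\langle\nu,w\rangle>0$, so the segment from $w$ to $\hat\pi(w)$ avoids the origin. Hence, $\hat\pi$ is homotopic in $\mathbb R^n\setminus\{0\}$ to the inclusion of $\partial D$, which is not null-homotopic. Because the complement of a closed ray is contractible, the image of $\hat\pi$ meets every ray from the origin.

Thus, for each $b\in\partial U$, there are $w$ and $\lambda>0$ with $\hat\pi(w)=\lambda b$. We have $\lambda\le1$ because $\lambda b\in U$, and $\lambda\ge1-h^2$ by (3). This proves item i.

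For item ii, split $[0,1]$ into $O(1/h)$ intervals $I$ of length at most $h$. Take all polytopes $\{\theta p:\theta\in I,\ p\in P\}$, with $P$ in the first family. Every point of $U$ is of the form $\theta b$ with $\theta\in[0,1]$ and $b\in\partial U$, and it is within $O(h^2)$ of $\theta\lambda b$.

If $0<\dim U<n$, item ii in the affine hull of $U$ gives both families. The case of a single point is trivial. □

**Proposition 1.** *Let A3.1 hold. For every $\eta\in(0,1]$, there is an $\eta$-skeleton that can be covered by $C\eta^{-\gamma}$ sets of diameter at most $\eta$. The constant $C$ depends only on $U$, $K$, and $\mu$. In case i, there is even such a $0$-skeleton.*

*Proof.* In case i, take the union of the faces of $U$ of dimension at most $K-1$ and apply Lemma 1. If $K=n+1$, take $\Sigma=U$. In the remaining cases, let $h=c\sqrt\eta$ with $c$ small.

Consider case iii with $U$ convex. Let $\Sigma$ be the union of the faces of dimension at most $K-1$ of the polytopes in Lemma 3.ii. Given $\bar u$ and $a$, move by $O(h^2)$ into one of these polytopes and apply Lemma 1 there. The resulting point satisfies

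$$\max_k\langle a_k,\bar u-\hat u\rangle\le Ch^2,\qquad\|\bar u-\hat u\|\le Ch. \tag{4}$$

Hence, $\ell_a(\bar u,\hat u)\le\eta$. There are $O(\eta^{-n/2})$ faces, and each is covered by $O(\eta^{-(K-1)/2})$ sets of diameter at most $\eta$.

In case ii, use the polytopes of Lemma 3.i instead, which have $O(\eta^{-(n-1)/2})$ faces in total. Since $K\le n$, there is a direction $d\ne0$ with $\langle a_k,d\rangle=0$ for $k<K$ and $\langle a_K,d\rangle\ge0$. Move from $\bar u$ along $d$ to $\partial U$, and then proceed as above. This gives the first inequality in (4), which suffices because $\mu=0$.

Finally, let $U$ be semialgebraic. Split the domain of each map $\psi$ from Lemma 2 into $O(h^{-n})$ cubes of side at most $h$. Let $\Sigma$ be the union of the images of their faces of dimension at most $K-1$. If $\bar u=\psi(\bar w)$, apply Lemma 1 to a cube containing $\bar w$ and to the vectors $\psi'(\bar w)^\top a_k$. By Taylor's formula, the image of the resulting point satisfies (4). The covering bound follows as before, since $\psi$ is Lipschitz continuous. □

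## 4. FINITE TERMINATION AND OPTIMAL ITERATION BOUNDS

We now state our assumption on the separation value function. If it holds, we say that $\Phi$ has *order* $K$.

**A4.1.** *There are $L>0$ and $\alpha\in(0,1]$ such that, for every $z$ and every $\bar u\in U$, some $a\in\mathbb B^K$ satisfies*

$$\Phi(z,\bar u)-\Phi(z,u)\le L\,\ell_a(\bar u,u)^\alpha\quad\text{for all }u\in U.$$

The vectors $a_k$ may depend on $(z,\bar u)$ arbitrarily. A4.1 implies that $\Phi(z,\cdot)$ is $\alpha$-Hölder continuous uniformly in $z$, so the maximum in Step 2 is attained.

Conversely, the vertices $a_1,\dots,a_{n+1}$ of a regular simplex inscribed in $\mathbb B$ satisfy $\max_k\langle a_k,d\rangle\ge\|d\|/n$ for all $d$. Hence, A4.1 with $K=n+1$ is equivalent to the Hölder condition of Lefebvre (2026, Theorem 3).

For $0<\varepsilon\le L$, let $\Sigma_\varepsilon$ be the skeleton of Proposition 1 for

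$$\eta=\frac1{1+\mu}\Big(\frac{\varepsilon}{2L}\Big)^{1/\alpha}.$$

The *skeleton rule* chooses, in Step 3, any $\hat u^t\in\Sigma_\varepsilon$ with $\Phi(z^t,\hat u^t)>\varepsilon/2$.

**Theorem 1 (Iteration bound).** *Let A3.1 and A4.1 hold and let $0<\varepsilon\le L$. Then the skeleton rule is well-defined, and Algorithm 1 with this rule stops after at most*

$$C\,(L/\varepsilon)^{\gamma/\alpha}$$

*iterations, where $C$ depends only on $U$, $K$, and $\mu$. It either correctly reports infeasibility or returns $z^t$ with $\max_{u\in U}\Phi(z^t,u)\le\varepsilon$.*

*Proof.* Let $v^t>\varepsilon$ and take $a$ from A4.1 at $(z^t,u^t)$. Definition 1 gives $\hat u\in\Sigma_\varepsilon$ with

$$\Phi(z^t,\hat u)\ge v^t-L\eta^\alpha>\varepsilon/2 .$$

Thus, the rule is well-defined. If $\|\hat u^i-\hat u^j\|\le\eta$ for some $i<j$, then (2) and A4.1 give

$$\varepsilon/2<\Phi(z^j,\hat u^j)-\Phi(z^j,\hat u^i)\le L(\eta+\mu\eta^2)^\alpha\le\varepsilon/2,$$

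which is impossible. Each covering set of Proposition 1 therefore receives at most one added scenario. The last statement follows from the stopping test and from $U^t\subseteq U$. □

**Remark 1.** In case i, Lemma 1 turns $u^t$ into another exact maximizer by solving one linear program, once $a$ is known. The skeleton rule is then only a way of breaking ties. For $K=1$, it is the vertex rule of Zeng and Zhao (2013) and Lefebvre (2026, Theorem 5).

In all cases, the rule can also be absorbed into the separation value function. Let $\tilde\Phi=\Phi$ on $\Sigma_\varepsilon$ and $\tilde\Phi=\min\{\Phi,0\}$ elsewhere. By the same proof, the classical rule for $\tilde\Phi$ with tolerance $\varepsilon/2$ satisfies the conclusion of Theorem 1.

The tolerance need not be fixed in advance.

**Corollary 1.** *Let A3.1 and A4.1 hold with $\gamma>0$. Run Algorithm 1 with $\varepsilon=0$, using at iteration $t$ the skeleton rule for the largest $\varepsilon_t\in\{L,L/2,L/4,\dots\}$ with $\varepsilon_t<v^t$. If the algorithm does not stop, then $v^t\to0$ and $\min_{t\le T}v^t=O(T^{-\alpha/\gamma})$. If, in addition, each $\Phi(\cdot,u)$ is lower semicontinuous, every accumulation point $z^*$ of $(z^t)$ satisfies $\max_u\Phi(z^*,u)\le0$.*

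*Proof.* By the proof of Theorem 1, the value $\varepsilon_t=2^{-l}L$ is used $O(2^{l\gamma/\alpha})$ times. Summing a geometric series shows that $v^t>2^{-l}L$ holds for only $O(2^{l\gamma/\alpha})$ iterations. This proves the first two claims. The last follows from $\Phi(z^t,u)\le v^t$. □

Next, we show that none of the three exponents can be improved.

**Theorem 2 (Optimality).** *Fix $n$, $K$, $\alpha$, and a case of A3.1. There is an instance of (1) in that case, with $K$ recourse decisions, whose canonical separation value function satisfies A4.1 and which has the following property. For every $\varepsilon\in(0,1]$, any scenario set $U^t$ for which the stopping test succeeds has at least $c\,\varepsilon^{-\gamma/\alpha}$ elements.*

*Proof.* Let $d=n-1$ in case ii and $d=n$ otherwise, and let $X=[0,1]^d$. Let $Y(x,u)=\bar Y$ be the vertex set of a regular simplex centered at the origin of $\mathbb R^{K-1}\times\{0\}\subseteq\mathbb R^d$. For $K=1$, this means $\bar Y=\{0\}$. Define $U$ and $R$ as follows.

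- In case i, let $U=X$, $u=w$, and $R(x,u)=0$.
- In case ii, let $U=\{u=(w,\rho):w\in X,\ \|w\|^2\le\rho\le n\}$ and $R(x,u)=\rho-2\langle x,w\rangle+\|x\|^2$. Note that $R(x,u)\ge\|x-w\|^2$.
- In case iii, let $U=X$, $u=w$, and $R(x,u)=\|x-w\|^2$.

Set $f(x,y,u)=-([\langle y,x-w\rangle+R(x,u)]^+)^\alpha$. Then $Q=-E^\alpha$, where

$$E(x,u)=\max_{y\in\bar Y}\,\langle y,x-w\rangle+R(x,u)\ge0 .$$

The function $E(x,\cdot)$ is a maximum of $K$ polynomials with bounded coefficients. They are affine in cases i and ii and quadratic in case iii. Expanding them at $\bar u$ and using $s^\alpha-\bar s^\alpha\le([s-\bar s]^+)^\alpha$ for $s,\bar s\ge0$ gives A4.1, with $\mu=0$ in cases i and ii.

For each $x$, some $u$ satisfies $E(x,u)=0$. The stopping test therefore reads $x_0^t\ge-\varepsilon$. If it succeeds, every $x\in X$ has a scenario $u\in U^t$ with $E(x,u)\le\eta:=\varepsilon^{1/\alpha}$.

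For fixed $u$, this inequality confines each of the first $K-1$ coordinates of $x$ to an interval of length $O(\eta)$. In cases ii and iii, it also confines each other coordinate to an interval of length $2\sqrt\eta$. Thus, one scenario serves a subset of $X$ of volume $O(\eta^\gamma)$. □

## 5. THE CLASSICAL RULE

We now study the algorithm without rounding. For this, we use a signed version of A4.1.

**A5.1.** *There is $L>0$ such that, for every $z$ and every $\bar u\in U$, some $a\in\mathbb B^K$ satisfies*

$$\Phi(z,\bar u)-\Phi(z,u)\le L\Big(\max_{k\le K}\,\langle a_k,\bar u-u\rangle+\mu\|\bar u-u\|^2\Big)\quad\text{for all }u\in U.$$

This implies A4.1 with $\alpha=1$. It holds if $\Phi(z,\cdot)=\min_{k\le K}\Psi_k$ and the $\Psi_k$ are uniformly Lipschitz and semiconvex, in the sense that for each $\bar u$ there is $a_k\in\mathbb B$ with

$$\Psi_k(u)\ge\Psi_k(\bar u)+L\langle a_k,u-\bar u\rangle-L\mu\|u-\bar u\|^2\quad\text{for all }u\in U. \tag{5}$$

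To see this, use $\Psi_k(\bar u)\ge\Phi(z,\bar u)$ and minimize over $k$.

The classical rule is governed by the following geometric quantities. Let $N_{n,r}(\delta)$ be the largest length of a sequence $(p_j,A_j)\in[0,1]^n\times[-1,1]^{r\times n}$ with

$$\|A_j(p_i-p_j)\|_\infty\ge\delta\quad\text{for all }i<j. \tag{6}$$

Let $N^+_{n,r}(\delta)$ be the largest length when (6) is required only for pairs with $\|p_i-p_j\|^2<\delta$. For $r=0$, the left-hand side of (6) is zero.

**Lemma 4.** *For $0\le r\le n$ and $\delta\in(0,1]$,*

$$N_{n,r}(\delta)\ge c\,\delta^{-n+(n-r)/2^r},\qquad N^+_{n,r}(\delta)\ge c\,\delta^{-n+(n-r)/2^{r+1}},$$

*where $c$ depends only on $n$.*

*Proof.* We may assume that $\delta$ is small. Since $N_{n,0}=1$, both bounds follow by induction on $r$ from

$$N^+_{n,r}(\delta)\ge c\,\delta^{-n/2}N_{n,r}(\sqrt\delta),\qquad N_{n,r}(\delta)\ge c\,\delta^{-1}N^+_{n-1,r-1}(2n\delta).$$

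For the first inequality, choose $c\delta^{-n/2}$ subcubes of side $\sqrt\delta$ at mutual distance at least $\sqrt\delta$. Place in each a scaled copy of a longest sequence for $N_{n,r}(\sqrt\delta)$, keep the matrices, and concatenate the copies.

For the second, let $\delta'=2n\delta$ and let $(q_j,A_j)$ be a longest sequence for $N^+_{n-1,r-1}(\delta')$. For integers $0\le l\le1/\delta'$, put

$$p_{l,j}=\Big(q_j,\ \frac{n+l\delta'-\|q_j\|^2}{2n}\Big)\in[0,1]^n,$$

and order these points lexicographically by $(l,j)$. Attach to $p_{l,j}$ the rows of $(A_j,0)$ and the row $b_j=(q_j/n,1)$. Then

$$\langle b_j,\,p_{l',i}-p_{l,j}\rangle=\frac{(l'-l)\delta'-\|q_i-q_j\|^2}{2n}.$$

This is at most $-\delta$ if $l'<l$, and also if $l'=l$ and $\|q_i-q_j\|^2\ge\delta'$. For all other earlier points, the rows of $A_j$ give (6). □

**Theorem 3.** *Let $1\le K\le n+1$. For every sufficiently small $\varepsilon>0$, there is an instance of (1) with $U=[0,1]^n$ and $K$ recourse decisions that has the following properties. Its canonical separation value function satisfies (5), and hence A5.1, with constants depending only on $n$. From a suitable initial scenario, every run of the classical rule takes at least*

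$$c\,\varepsilon^{-n+(n-K+1)/2^K}$$

*iterations, where $c$ depends only on $n$.*

*Proof.* Let $(p_j,A_j)_{j\le N}$ be a longest sequence for $N^+_{n,K-1}(2K\varepsilon)$. Let $b_{j1},\dots,b_{j,K-1}$ be the rows of $A_j$, and let $b_{jK}$ be minus their sum. Since these $K$ vectors sum to zero,

$$\min_k\langle b_{jk},d\rangle\le-\|A_jd\|_\infty/K\quad\text{for all }d.$$

Take $X=\{1,\dots,N\}$, $Y(x,u)=\{1,\dots,K\}$, and

$$f(j,k,u)=\frac{\varepsilon j}N+\big[\,2\varepsilon+\langle b_{jk},u-p_j\rangle-\|u-p_j\|^2\,\big]^+ .$$

Each $f(j,k,\cdot)$ is a maximum of two polynomials of degree at most two with bounded coefficients, so (5) holds. The function $Q(j,\cdot)$ has the unique maximizer $p_j$, with value $\varepsilon j/N+2\varepsilon$. Moreover, $Q(j,p_i)=\varepsilon j/N$ for $i<j$.

Start from $U^1=\{p_1\}$, and suppose that $U^t=\{p_1,\dots,p_t\}$ with $t<N$. The master objective exceeds $2\varepsilon$ at every $j\le t$ and equals $\varepsilon j/N$ at every $j>t$. Hence, $x^t=t+1$, $v^t=2\varepsilon$, and $u^t=p_{t+1}$. The run therefore has at least $N$ iterations, and Lemma 4 concludes the proof. □

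On these instances, the skeleton rule lowers the exponent $n$ by at least $(n-K+1)/2$, while the classical rule lowers it by at most $(n-K+1)/2^K$. To show that Theorem 3 is sharp for $K=2$, we need an incidence estimate.

**Proposition 2.** *For every $n\ge1$ and $\theta>0$, we have $N_{n,1}(\delta)=O(\delta^{-(n+1)/2-\theta})$.*

For $n=2$, and with (6) imposed for all $i\ne j$, this is the theorem of Cohen et al. (2024), which Pohoata (2026) showed to be sharp. We need it in every dimension and with (6) imposed only for $i<j$. Appendix A gives a complete proof by adapting the method of Cohen et al.

**Theorem 4.** *Let $U$ be convex, let A5.1 hold, and let $0<\varepsilon\le L$. The classical rule stops after $O((L/\varepsilon)^{n/2})$ iterations if $K=1$. If $K=2$, it stops after*

$$O\big((L/\varepsilon)^{(3n+1)/4+\theta}\big)$$

*iterations, for every $\theta>0$. The constants depend only on $U$, $\mu$, and $\theta$.*

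*Proof.* For each iteration $j$ with $v^j>\varepsilon$, take vectors $a_{jk}$ from A5.1 at $(z^j,u^j)$. Apply A5.1 at $u^j+\lambda(u-u^j)$, use that $u^j$ is a maximizer, and let $\lambda\downarrow0$. This gives $\max_k\langle a_{jk},u^j-u\rangle\ge0$ for all $u\in U$. By the minimax theorem, some convex combination $\nu_j$ of the $a_{jk}$ satisfies $\langle\nu_j,u^j-u\rangle\ge0$ for all $u\in U$.

Let $h^2=\varepsilon/(2L(1+\mu))$ and cover $U+\mathbb B$ by $O(h^{-n})$ cubes of diameter $h$. Using the parametrization of Minty (1962), group the iterations by the cube that contains $u^j+\nu_j$. For $i<j$ in one group,

$$0\le\langle\nu_j,u^j-u^i\rangle\le\langle\nu_j-\nu_i,u^j-u^i\rangle$$

and

$$\|u^j-u^i\|^2+2\langle\nu_j-\nu_i,u^j-u^i\rangle\le h^2 .$$

Hence, $\|u^j-u^i\|\le h$ and $\langle\nu_j,u^j-u^i\rangle\le h^2$. Combining this with (2) and A5.1, we obtain

$$\max_k\,\langle a_{jk}-\nu_j,\,u^j-u^i\rangle>\varepsilon/L-(1+\mu)h^2\ge h^2 .$$

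If $K=1$, the left-hand side is zero, so each group has at most one element.

If $K=2$, it follows that $|\langle a_{j1}-a_{j2},u^j-u^i\rangle|>h^2$. After a translation, the points $u^j/h$ lie in $[0,1]^n$. With the rows $(a_{j1}-a_{j2})/2$, they satisfy (6) for $\delta=h/2$. The number of iterations is therefore $O(h^{-n}N_{n,1}(h/2))$, and Proposition 2 applies. □

## 6. APPLICATION: RECOURSE PROBLEMS OF LOW ORDER

Let $Y(x,u)=\{y\in\bar Y:g(x,y,u)\le0\}$, with $f$ and $g=(g_1,\dots,g_m)$ continuous. We use the following variant of the residual-based function of Lefebvre (2026):

$$\Phi(z,u)=\min_{y\in\bar Y}\Psi(z,y,u),\qquad\Psi:=\max\{f-x_0,\ g_1,\dots,g_m\}.$$

The standing assumption holds by continuity and compactness. At termination, $x_0^t$ is a lower bound for (1), and every scenario admits $y\in\bar Y$ with $f\le x_0^t+\varepsilon$ and $g_i\le\varepsilon$ for all $i$. Complete recourse is not required.

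**Proposition 3.** *The following statements are true.*

- *i. If $\bar Y$ has at most $K$ elements and $f$ and $g$ are $C^2$, then A5.1 holds.*
- *ii. Let $\bar Y$ consist of the points of a compact convex set whose first $b$ coordinates are binary. If $f$ and all $g_i$ are jointly convex in $(y,u)$, then A5.1 holds with $K=\min\{2^b,n+1\}$ and $\mu=0$.*
- *iii. Let $\bar Y$ be any compact set, let $f$ be independent of $u$, and let $g=T(x)u+\tilde g(x,y)$ with $T$ continuous. If each $T(x)$ has at most $K$ nonzero rows, then A4.1 holds with $\alpha=1$ and $\mu=0$.*

*Proof.* For item i, fix $y$ and expand a function attaining the maximum in $\Psi(z,y,\bar u)$ around $\bar u$. By compactness, this gives (5) with uniform constants.

For item ii, fix the binary coordinates at a feasible value and minimize $\Psi$ over the others. The result is convex in $u$. It is uniformly Lipschitz continuous near $U$, because $f$ and the $g_i$ are convex in $u$ and bounded on compact sets. Its subgradients give (5) with $\mu=0$, and there are at most $2^b$ such functions. If $2^b>n+1$, use the Lipschitz continuity of $\Phi(z,\cdot)$ and a regular simplex instead.

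For item iii, minimize over $y$ in

$$\Psi(z,y,\bar u)\le\Psi(z,y,u)+\big[\max_iT_i(x)(\bar u-u)\big]^+ .\qquad\square$$

For instance, consider item iii with two uncertain constraints and $n\ge2$. Whatever the recourse set, Theorem 1 gives $O(\varepsilon^{-1})$ iterations on a polytope and $O(\varepsilon^{-n/2})$ on any convex set. The packing bound is $O(\varepsilon^{-n})$ in both cases.

**Example 1 (Wait-and-see follower).** Consider the robust bilevel problem of Lefebvre (2026) under Assumptions A7.1 and A7.3 of that paper. There, $u$ affects the follower's solution set only through $T(x)u\in\mathbb R^m$. Suppose that $m\le n$, that all data are semialgebraic, and that $f$ is continuous and independent of $u$.

By Theorem 12 of that paper, $Q$ is continuous. Hence, $Q(x,u)=q(x,T(x)u)$ for a continuous semialgebraic function $q$ on a compact set. By the Łojasiewicz inequality (Bochnak et al. 1998, Corollary 2.6.7), such a function is $\alpha$-Hölder continuous for some $\alpha$. Using a regular simplex in $\mathbb R^m$, we see that the canonical function has order $m+1$ with $\mu=0$. If $U$ is a polytope, the skeleton rule therefore needs $O(\varepsilon^{-m/\alpha})$ iterations.

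## 7. CONCLUSION

For convex or semialgebraic uncertainty sets, we determined the best worst-case exponent that CCG can achieve for a separation value function of any given order. Rounding scenarios to a skeleton attains it. In the Lipschitz case with a quadratic remainder, adding the worst scenario does not attain it when $2\le K\le n$.

The exact exponent of the classical rule remains open for $3\le K\le n$. This question appears to be hard. For $n=K=3$, any exponent below $3$ would, through the construction in Theorem 3, imply the point–line estimate that Maldague et al. (2025) use for Heilbronn's triangle problem in three dimensions.

## APPENDIX A. PROOF OF THE INCIDENCE ESTIMATE

We prove Proposition 2. The plan is that of Cohen et al. (2024): compare incidence counts at two scales, apply the comparison inside rescaled boxes, and reduce the problem to one about a Lipschitz function. The comparison is a version of the high–low inequality, which goes back to Roth and to Guth et al. (2019). We handle the ordering by a rank argument and a Rademacher–Menshov decomposition.

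The case $n=1$ is trivial, so let $n\ge2$. Implied constants depend only on $n$, and $\mathrm e(s):=\exp(2\pi\mathrm is)$.

A *$\delta$-chain* is a sequence $(q_j,s_j,\xi_j)\in[0,1]^{n-1}\times[0,1]\times[-1,1]^{n-1}$ such that

$$F(i,j):=s_i-s_j-\langle\xi_j,q_i-q_j\rangle\quad\text{satisfies}\quad|F(i,j)|\ge\delta\quad\text{for all }i<j.$$

It suffices to bound the length of $\delta$-chains. Indeed, in a sequence satisfying (6) with $r=1$, all rows but the first are nonzero. For at least a fraction $1/n$ of them, the entry of largest modulus is in the same position. Keep these, move that position last, and divide each row by that entry.

Put $\tau_j=s_j-\langle\xi_j,q_j\rangle$, $P_j=(q_j,s_j)$, and $H_j=(\xi_j,\tau_j)$. Then

$$F(i,j)=s_i-\tau_j-\langle\xi_j,q_i\rangle=\tau_i-\tau_j+\langle\xi_i-\xi_j,q_i\rangle. \tag{7}$$

The points $P_j$ are $c\delta$-separated, so a $\delta$-chain has length $O(\delta^{-n})$.

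### A.1. Comparing Two Scales

Let $T$ be the index set of a $\delta$-chain. For $V\ge1$, let $M_P(V)$ be the largest number of indices whose $P_j$ lie in one cube of side $1/V$. Define $M_H(V)$ likewise, and set

$$R(V)=V^{(n+1)/2}\sqrt{M_P(V)M_H(V)} .$$

**Lemma 5.** *Let $1\le W\le1/\delta$. In the grid of mesh $1/W$, let the $P_j$ occupy $n_P$ cubes and the $H_j$ occupy $n_H$ cubes. Suppose that at most $M$ indices share both cubes. Then*

$$\frac{W|T|^2}{n_Pn_HM}\le C\log^2(2/\delta)\max_{1\le V\le1/\delta}\min\{1,V/W\}\,R(V).$$

*Proof.* *Step 1: Coarse incidences.* Call $k\in T$ good if at least $|T|/(4n_P)$ indices $i\le k$ share its $P$-cube and at least $|T|/(4n_H)$ indices $j\ge k$ share its $H$-cube. Each requirement excludes at most $|T|/4$ indices. We thus obtain at least $|T|^3/(32n_Pn_H)$ triples $i\le k\le j$, and each pair $(i,j)$ occurs in at most $M$ of them.

By (7), $F(i,j)$ is a Lipschitz function of $(P_i,H_j)$, and $F(k,k)=0$. Hence, for some $C_0\ge1$,

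$$\#\{i\le j:|F(i,j)|\le C_0/W\}\ge\frac{|T|^3}{32\,n_Pn_HM}. \tag{8}$$

*Step 2: A bilinear estimate.* We use the large sieve inequality. If every cube of side $1/V$ contains at most $M'$ of the points $p_j\in\mathbb R^n$, and $\Omega$ is a cube of side $O(V)$, then

$$\int_\Omega\Big|\sum_jc_j\,\mathrm e(\langle p_j,\zeta\rangle)\Big|^2d\zeta\le CV^nM'\sum_j|c_j|^2. \tag{9}$$

To prove it, majorize the indicator of $\Omega$ by a Gaussian of width $V$, expand the square, and use $\sum_i\exp(-cV^2\|p_i-p_j\|^2)\le CM'$.

We claim that, for all $I,J\subseteq T$ and $V\ge1$,

$$\int_V^{2V}\Big|\sum_{i\in I,\,j\in J}\mathrm e(\lambda F(i,j))\Big|\,d\lambda\le C\,R(V)\sqrt{|I||J|}. \tag{10}$$

Fix a Schwartz function $\chi$ on $\mathbb R^{n-1}$ with $|\chi|\ge1$ on $[0,1]^{n-1}$ and with $\hat\chi$ supported in the unit ball. For a suitable measurable function $\phi$ with $|\phi|=1$, the left-hand side of (10) equals $\sum_{i\in I}G(P_i)/\chi(q_i)$, where

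$$G(q,s)=\chi(q)\int_V^{2V}\phi(\lambda)\sum_{j\in J}\mathrm e\big(\lambda(s-\tau_j-\langle\xi_j,q\rangle)\big)\,d\lambda .$$

The Fourier transform of $G$ is bounded and supported in a cube of side $O(V)$. By Fourier inversion, the Cauchy–Schwarz inequality, and (9), the left-hand side of (10) is at most

$$C\|G\|_2\,\big(V^nM_P(V)|I|\big)^{1/2}.$$

Plancherel's theorem in $s$ and the substitution $\zeta=\lambda q$ give

$$\|G\|_2^2\le CV^{1-n}\int_V^{2V}\!\!\int_{\mathbb R^{n-1}}\Big(1+\frac{\|\zeta\|}V\Big)^{-n}\Big|\sum_{j\in J}\mathrm e\big(\langle H_j,(\zeta,\lambda)\rangle\big)\Big|^2d\zeta\,d\lambda .$$

Applying (9) on cubes of side $V$ and summing yields $\|G\|_2^2\le CVM_H(V)|J|$. This proves (10).

*Step 3: Summing over frequencies.* Let $E(\lambda)=\sum_{i\le j}\mathrm e(\lambda F(i,j))$. Repeated bisection of $T$ partitions $\{(i,j):i<j\}$ into products $I\times J$. These fall into $O(\log(2/\delta))$ levels, and $\sum\sqrt{|I||J|}\le|T|$ on each level. The diagonal contributes $|T|$ to $E(\lambda)$. Thus, (10) gives

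$$\int_{V\le|\lambda|\le2V}|E|\le C\log(2/\delta)\,|T|\,R(V).$$

Moreover, $\int_{|\lambda|\le1}|E|\le2|T|^2\le C|T|R(1)$.

Fix a smooth function $\psi\ge0$ supported in $(-1,1)$, with $\psi\ge1$ on $[-1/2,1/2]$. Put

$$B(b)=\sum_{i\le j}b^{-1}\psi\big(F(i,j)/b\big)=\int\hat\psi(b\lambda)E(\lambda)\,d\lambda .$$

Only the diagonal contributes to $B(\delta)$, so $B(\delta)\le C|T|R(1/\delta)$. For $b=2C_0/W$, inequality (8) gives $B(b)\ge cW|T|^3/(n_Pn_HM)$. Finally,

$$|\hat\psi(b\lambda)-\hat\psi(\delta\lambda)|\le C\min\big\{1,\ |\lambda|/W,\ (\delta|\lambda|)^{-n-1}\big\}.$$

We bound $B(b)-B(\delta)$ by summing over dyadic ranges of $|\lambda|$. There are $O(\log(2/\delta))$ ranges below $1/\delta$. The others form a geometric series, because $R(V)\le(\delta V)^{(n+1)/2}R(1/\delta)$ for $V\ge1/\delta$. Dividing by $|T|$ gives the lemma. □

### A.2. Proof of Proposition 2

Let $\beta\le n$ be the infimum of all $\beta'$ such that $\delta$-chains have length $O(\delta^{-\beta'})$. Suppose, for contradiction, that

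$$\kappa:=\beta-(n+1)/2>0 .$$

Choose $\delta$-chains $S$ with $|S|=\delta^{-\beta+o(1)}$ along a sequence $\delta\to0$.

*Step 1: Boxes.* Let $\Delta$ be the triangle of all $\sigma\in\mathbb R^2_{\ge0}$ with $|\sigma|:=\sigma_1+\sigma_2\le1$. For $\sigma\in\Delta$, partition $S$ into *$\sigma$-classes* according to three data:

- the cube of the grid of mesh $\delta^{\sigma_1}$ that contains $q_j$;
- the cube of the grid of mesh $\delta^{\sigma_2}$ that contains $\xi_j$, whose lower corner we call $\xi_0$;
- the interval of the grid of mesh $\delta^{|\sigma|}$ that contains $s_j-\langle\xi_0,q_j\rangle$.

Call a subset of $S$ *$\sigma$-small* if any two of its elements satisfy

$$\|q_i-q_j\|=O(\delta^{\sigma_1}),\qquad\|\xi_i-\xi_j\|=O(\delta^{\sigma_2}),\qquad F(i,j)=O(\delta^{|\sigma|}).$$

We have the identity

$$(s_i-\langle\xi_0,q_i\rangle)-(s_j-\langle\xi_0,q_j\rangle)=F(i,j)+\langle\xi_j-\xi_0,q_i-q_j\rangle. \tag{11}$$

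It shows that every $\sigma$-class is $\sigma$-small. By counting first cubes and then intervals, it also shows that

$$\text{a }\sigma\text{-small set meets }O\big(\delta^{-n\|\sigma-\sigma'\|_1}\big)\text{ of the }\sigma'\text{-classes.} \tag{12}$$

Rescale the two cubes and the interval that define a $\sigma$-class to unit size. By (11), this divides $F$ by $\delta^{|\sigma|}$. Each $\sigma$-class thus becomes a $\delta^{1-|\sigma|}$-chain.

*Step 2: A limit profile.* Choose finite sets $\Gamma\subset\Delta$ that become dense as $\delta\to0$, but so slowly that $(C\log(1/\delta))^{|\Gamma|}=\delta^{-o(1)}$. By the pigeonhole principle, there is $S'\subseteq S$ with $|S'|=\delta^{o(1)}|S|$ and the following property. For each $\sigma\in\Gamma$, all $\sigma$-classes that meet $S'$ have the same size up to a factor of two.

Let $\delta^{-\varphi_\delta(\sigma)}$ be the largest number of elements of $S'$ in one $\sigma$-class. By (12),

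$$|\varphi_\delta(\sigma)-\varphi_\delta(\sigma')|\le n\|\sigma-\sigma'\|_1+o(1).$$

Along a subsequence, $\varphi_\delta$ therefore converges uniformly to a Lipschitz function $\varphi$ on $\Delta$. Furthermore,

$$S'\text{ meets at most }|S'|\,\delta^{\varphi(\sigma)-o(1)}\text{ of the }\sigma\text{-classes.} \tag{13}$$

For $\sigma\in\Gamma$, this follows from the choice of $S'$, and (12) extends it to all $\sigma$.

There are $O(1)$ classes for $\sigma=0$, so $\varphi(0)=\beta$. Rescaling and the definition of $\beta$ give $\varphi(\sigma)\le\beta(1-|\sigma|)$. Hence,

$$d(\sigma):=\beta(1-|\sigma|)-\varphi(\sigma)$$

is a nonnegative Lipschitz function with $d(0)=0$.

*Step 3: An inequality for the profile.* Let $\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb R^2$ and let $\mathbf 1=\mathbf e_1+\mathbf e_2$. Fix $\sigma\in\Delta$ and $0<\omega\le(1-|\sigma|)/2$.

Each $(\sigma+\omega\mathbf e_l)$-class is $\sigma$-small, so it meets $O(1)$ of the $\sigma$-classes. By (13) and averaging, some $\sigma$-class has a non-empty intersection $T$ with $S'$ such that, for both $l=1$ and $l=2$, the set $T$ meets at most $|T|\,\delta^{\varphi(\sigma+\omega\mathbf e_l)-o(1)}$ of the $(\sigma+\omega\mathbf e_l)$-classes.

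Rescale $T$ and apply Lemma 5 with $W=\delta^{-\omega}$. Let $0\le v\le1-|\sigma|$. By the definition of $F$, a subset of $T$ is $(\sigma+v\mathbf e_1)$-small exactly when its rescaled points $P_j$ have diameter $O(\delta^v)$. By (7), the same holds for $\sigma+v\mathbf e_2$ and the $H_j$. Thus, uniformly in $v$,

$$n_P\le|T|\,\delta^{\varphi(\sigma+\omega\mathbf e_1)-o(1)},\qquad M_P(\delta^{-v})\le\delta^{-\varphi(\sigma+v\mathbf e_1)-o(1)},$$

and the same bounds hold for $n_H$ and $M_H$ with $\mathbf e_2$.

Indices that share both cubes in Lemma 5 satisfy, in the original coordinates,

$$\|q_i-q_j\|=O(\delta^{\sigma_1+\omega}),\qquad\|\xi_i-\xi_j\|=O(\delta^{\sigma_2+\omega}),\qquad F(i,j)=O(\delta^{|\sigma|+\omega}).$$

By (11), they lie in $O(W)$ of the $(\sigma+\omega\mathbf 1)$-classes. We may therefore take $M=W\delta^{-\varphi(\sigma+\omega\mathbf 1)-o(1)}$. Taking logarithms in Lemma 5 and letting $\delta\to0$ gives

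$$\begin{aligned}&\varphi(\sigma+\omega\mathbf e_1)+\varphi(\sigma+\omega\mathbf e_2)-\varphi(\sigma+\omega\mathbf 1)\\&\qquad\le\max_{0\le v\le1-|\sigma|}\Big\{\frac{n+1}2v+\frac{\varphi(\sigma+v\mathbf e_1)+\varphi(\sigma+v\mathbf e_2)}2-[\omega-v]^+\Big\}.\end{aligned}$$

With $D(v):=\tfrac12\big(d(\sigma+v\mathbf e_1)+d(\sigma+v\mathbf e_2)\big)+\kappa v$, this reads

$$\min_{0\le v\le1-|\sigma|}\big\{D(v)+[\omega-v]^+\big\}\le d(\sigma+\omega\mathbf e_1)+d(\sigma+\omega\mathbf e_2)-d(\sigma+\omega\mathbf 1). \tag{14}$$

*Step 4: Descent along diagonals.* Let $\sigma$ be an interior point of $\Delta$ at which $d$ is differentiable and $d(\sigma)<\kappa(1-|\sigma|)/2$. We claim that

$$d(\sigma+\omega\mathbf 1)+\kappa\omega<d(\sigma)\quad\text{for some }\omega\in\big(0,(1-|\sigma|)/2\big]. \tag{15}$$

Suppose first that $D$ has a minimizer $\omega>0$. Then $\kappa\omega\le D(\omega)\le D(0)=d(\sigma)$, so $\omega<(1-|\sigma|)/2$. For this $\omega$, inequality (14) becomes

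$$D(\omega)\le2D(\omega)-2\kappa\omega-d(\sigma+\omega\mathbf 1).$$

Hence, $d(\sigma+\omega\mathbf 1)\le d(\sigma)-2\kappa\omega$, which proves (15).

Otherwise, $D(v)>D(0)$ for all $v>0$. If $D'(0)>0$, then $D(v)\ge d(\sigma)+cv$ for all $v$ and some $c\in(0,1]$. The left-hand side of (14) is then at least $d(\sigma)+c\omega$. By differentiability, its right-hand side is $d(\sigma)+o(\omega)$ as $\omega\downarrow0$, a contradiction. Thus, $D'(0)\le0$. This means that $\langle\nabla d(\sigma),\mathbf 1\rangle\le-2\kappa$, and (15) holds for small $\omega$.

*Step 5: Conclusion.* Since $d(0)=0$, there is $\rho\in(0,1/4)$ such that $d(\sigma)<\kappa(1-|\sigma|)/2$ whenever $|\sigma|\le3\rho$. By the theorems of Rademacher and Fubini, there are arbitrarily small $\zeta\in(0,\rho)$ such that $d$ is differentiable at $(\zeta+\vartheta,\vartheta)$ for almost every $\vartheta\in[0,\rho]$. On $[0,(1-\zeta)/2]$, define

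$$k(\vartheta)=d(\zeta+\vartheta,\vartheta)+\kappa\vartheta,\qquad\underline k(\vartheta)=\min_{\vartheta'\ge\vartheta}k(\vartheta').$$

Both functions are Lipschitz continuous. By (15), $\underline k(\vartheta)<k(\vartheta)$ for almost every $\vartheta\in[0,\rho]$, and $\underline k$ is constant near each such point. Hence, $\underline k$ is constant on $[0,\rho]$, and

$$d(\zeta,0)\ge\underline k(0)=\underline k(\rho)\ge\kappa\rho .$$

Letting $\zeta\to0$ contradicts $d(0)=0$. Therefore, $\beta\le(n+1)/2$. □
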